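# How many outputs of a wide random MLP are jointly Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a randomly initialized ReLU MLP of width $n$ and feed it a Gaussian input. Any few of its outputs are then close to jointly Gaussian, which is the starting point of cumulant propagation. We determine how many. At every fixed depth, the law of $m$ outputs approaches the Gaussian with the same mean and covariance, in total variation, if and only if $m=o(n^{2/3})$. For $m\sim\alpha n^{2/3}$ we compute the limiting distance exactly. For tanh networks the threshold is $n^{3/4}$. Both results follow from a theorem about arbitrary Lipschitz images of Gaussian vectors: the first $K$ cumulants of a layer determine the joint law of $o(n^{K/(K+1)})$ neurons in the next layer, to any inverse-polynomial resolution. This exponent is sharp, and the transition has the same shape for every $K$.

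## 1 Introduction

One way to reason about a network without running it is to replace the distribution of each layer by a short description. Wu et al. [1] use low-order cumulants for this purpose. Their motivation is that a random weight matrix should make the next layer nearly Gaussian, and that a few cumulants should describe a nearly Gaussian distribution well. Their guarantees concern individual entries of cumulant tensors, which suffices for estimating a mean.

We ask whether this motivation is literally true: **how many neurons at once does such a description get right?**

A rough count suggests an answer. A typical cumulant of order $K+1$ has mean square about $n^{-K}$ [1], and $m$ neurons have about $m^{K+1}$ such cumulants. Neglecting them should begin to matter at $m\approx n^{K/(K+1)}$. But total variation also sees cumulants of growing order and the fine structure of the distribution. A ReLU layer has dependent coordinates and no density, so classical Edgeworth expansions do not justify the count.

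We prove that the count is correct, and that the first neglected cumulant alone determines the distance throughout the critical window. For example, with one hidden ReLU layer and $m\sim n^{2/3}$, the expected distance to the Gaussian fit tends to about $0.40$.

The paper is organized as follows.

- Sections 2 and 3 give the problem and the notation.
- Section 4 explains the method, and Section 5 states the results.
- Sections 6 and 7 discuss limitations and earlier work.
- The technical supplement contains the proofs.

## 2 Problem statement

### 2.1 The network

We use the model of [1]. Fix $L\ge1$ and let $W^{(1)},\dots,W^{(L+1)}\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,2/n)$ entries. Starting from $X^{(0)}\sim\mathcal N(0,I_n)$, set
$$Z^{(\ell)}=W^{(\ell)}X^{(\ell-1)},\qquad X^{(\ell)}=\phi(Z^{(\ell)}).$$
The output is $Z^{(L+1)}$. All limits are taken as $n\to\infty$.

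### 2.2 Distance to the Gaussian fit

Given the weights $\theta$, let $P_{\theta,m}$ be the law of the first $m$ outputs, and let $Q_{\theta,m}$ be the Gaussian with the same mean and covariance. We study
$$d_n(m):=\mathbb E_\theta\operatorname{TV}(P_{\theta,m},Q_{\theta,m}).$$
This quantity is nondecreasing in $m$.

The distance is computed before averaging over $\theta$, so a test may depend on the weights. If one instead fixes the input and randomizes the weights, the outputs are independent Gaussians given a single random variance. That is a different problem.

## 3 Mathematical preliminaries

### 3.1 Cumulants and Lipschitz vectors

We write $\kappa_j[H]$ for the order-$j$ cumulant tensor of $H$, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard Gaussian distribution function.

A sequence of random vectors $H=H_n\in\mathbb R^n$ is a *Lipschitz vector* if $H$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. It is *normalized* if $\mathbb EH=0$ and $\mathbb E|H|^2=n$.

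With probability tending to one, every $W^{(\ell)}$ has operator norm at most $3$. For such weights, every layer of a ReLU or tanh network is a Lipschitz vector.

### 3.2 Sizes of the cumulants of a ReLU layer

Start from $(a_0,v_0,q_0,r_0)=(0,1,1,0)$. At layer $\ell$, let $\mu\sim\mathcal N(0,2a_{\ell-1})$, and let $Z$ have law $\mathcal N(\mu,2v_{\ell-1})$ given $\mu$. Define Hermite coefficients and their mean squares by
$$\widehat\psi_j=\mathbb E[\psi^{(j)}(Z)\mid\mu],\qquad[\psi]_j=\mathbb E_\mu\widehat\psi_j^{\,2},$$
with derivatives in the sense of distributions. For $\phi=\operatorname{ReLU}$ and $f=\phi-\widehat\phi_0$, set
$$
\begin{aligned}
a_\ell&=[\phi]_0,\qquad v_\ell=\mathbb Ef(Z)^2,\qquad q_\ell=[f^2]_0+4q_{\ell-1}[\phi]_1^2,\\
r_\ell&=[f^3]_0+12q_{\ell-1}[f^2]_1[\phi]_1+48q_{\ell-1}^2[\phi]_2[\phi]_1^2+8r_{\ell-1}[\phi]_1^3.
\end{aligned}
$$
All four numbers are positive for $\ell\ge1$.

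**Proposition 3.1.** For a ReLU network, in probability over the weights,
$$\frac1n\Big(|\mathbb EX^{(\ell)}|^2,\ \operatorname{tr}\kappa_2[X^{(\ell)}],\ \|\kappa_2[X^{(\ell)}]\|_F^2,\ \|\kappa_3[X^{(\ell)}]\|_F^2\Big)\to(a_\ell,v_\ell,q_\ell,r_\ell).$$

## 4 Methods

### 4.1 Replacing the projection by a Gaussian channel

The outputs are $m$ random linear measurements of the last hidden layer. Let $H$ be that layer after normalization. We show that, for testing between two laws of $H$, these measurements are asymptotically as informative as
$$\sqrt t\,H+\xi,\qquad t=m/n,\quad\xi\sim\mathcal N(0,I_n).$$

We exchange measurements for channel observations, a bounded number at a time. The information added by either kind is, up to a negligible error, a weighted sum of the same nonnegative terms. It therefore suffices to compare the weights. We never need to evaluate the terms.

### 4.2 Interpolating with fixed cumulants

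In the channel, each derivative of a bounded test function with respect to $H$ costs a factor $\sqrt t$ in Frobenius norm, regardless of the dimension. We join the two laws by a path along which the first $K$ cumulants are constant. Linear interpolation does not have this property, so we correct it by turning a small part of the channel noise into a polynomial of a Gaussian vector. Along the corrected path, the likelihood ratio approximately solves a scalar differential equation.

## 5 Theoretical results

**Theorem 5.1.** Let $\phi=\operatorname{ReLU}$ and $\gamma_L=r_L/(6v_L^3)>0$. If $m/n^{2/3}\to\alpha\in[0,\infty]$, then
$$d_n(m)\longrightarrow2\Phi\Big(\tfrac12\sqrt{\gamma_L\alpha^3}\Big)-1.$$

For one hidden layer,
$$\gamma_1=\frac{\frac4\pi\left(\frac12+\frac1\pi\right)^2+\frac{15}{4\pi}}{6\left(1-\frac1\pi\right)^3}\approx1.077.$$

**Theorem 5.2.** Let $\phi=\tanh$. Then $d_n(m)\to0$ if $m/n^{3/4}\to0$, and $d_n(m)\to1$ if $m/n^{3/4}\to\infty$.

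Both theorems come from the next one, in which only the last layer is random.

**Theorem 5.3.** Fix an integer $K\ge1$ and a constant $B\ge1$, and put $\sigma=n^{-B}$. Let $H,H'$ be normalized Lipschitz vectors whose cumulants agree up to order $K$. Let $G\in\mathbb R^{m\times n}$ and $\zeta\in\mathbb R^m$ have independent standard Gaussian entries, independent of $H,H'$. If $m=O(n^{K/(K+1)})$, then
$$
\mathbb E_G\operatorname{TV}\Big(\operatorname{Law}\big(\tfrac{GH}{\sqrt n}+\sigma\zeta\mid G\big),\operatorname{Law}\big(\tfrac{GH'}{\sqrt n}+\sigma\zeta\mid G\big)\Big)=2\Phi(\lambda_n/2)-1+o(1),
$$
where
$$\lambda_n^2=\frac{(m/n)^{K+1}}{(K+1)!}\big\|\kappa_{K+1}[H]-\kappa_{K+1}[H']\big\|_F^2=O\Big(\frac{m^{K+1}}{n^K}\Big).$$

The small noise $\sigma\zeta$ lets us avoid any assumption on densities. Theorems 5.1 and 5.2 involve no added noise.

The exponent is sharp for every $K$. Take $H'$ standard Gaussian. For $K=1$, let $H$ have independent Gaussian coordinates with variances alternating between $1/2$ and $3/2$. For $K\ge2$, give $H$ independent coordinates with density $1+\chi$ relative to $\mathcal N(0,1)$. Here $\chi$ is small, smooth, compactly supported, and orthogonal to $1,z,\dots,z^K$ but not to $z^{K+1}$. The monotone transport to this density is Lipschitz. In both cases $\lambda_n^2=\Theta(m^{K+1}/n^K)$.

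## 6 Discussion

### 6.1 What a cumulant description captures

Below $n^{2/3}$ outputs, the mean and covariance of a ReLU network predict the expectation of every bounded loss, including discontinuous losses chosen after seeing the weights. Above that scale, one sample distinguishes the network from its Gaussian fit. In particular, the whole output layer is asymptotically singular to its fit.

Thus raising the cumulant order has a second benefit besides making individual estimates more accurate. It enlarges the set of neurons whose joint law is determined, through the scales $n^{1/2},n^{2/3},n^{3/4},\dots$

### 6.2 Open problems

Our statements use exact cumulants, and do not bound the error in the cumulants that an algorithm propagates. They hold at fixed depth and give no relative accuracy for rare events. For $K\ge3$, we have shown sharpness within the class of Lipschitz vectors, but not for a ReLU layer in particular.

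## 7 Related work

**Fixed weights and random inputs.** The question and the entrywise count come from [1]. The terms in Section 3.2 correspond to the leading diagrams of its third-order expansion. Since the error analysis there covers polynomial activations, we prove the ReLU case directly. Goldt et al. [2] prove Gaussian equivalence for low-dimensional projections of a random feature layer. Cui, Krzakala and Zdeborová [3] study the one-dimensional statement for deep networks. To our knowledge, no threshold for a growing number of outputs was known.

**Fixed inputs and random weights.** Sharp central limit theorems and Edgeworth expansions are available in this setting [4, 5]. They concern a different distribution.

**Random projections.** Gaussian behavior of typical projections goes back to Sudakov and to Diaconis and Freedman [6]. Under weak moment assumptions, Meckes [7] locates the threshold at order $\log n/\log\log n$. Reeves [8] gives bounds conditional on a Gaussian projection matrix. For log-concave laws, Klartag [9] obtains total variation convergence in dimension $n^c$, for a small constant $c$. Theorem 5.3 gives the exact exponent and transition for Lipschitz vectors, and allows both laws to be non-Gaussian. An analogous sequence of transitions occurs for Wishart matrices [10].

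**Techniques.** Lemma S.4 is the iterated integration by parts of Nourdin and Peccati [11]. Fathi [12] uses related higher-order Stein kernels to improve Gaussian approximation when moments match. Proposition S.6 adapts the tensorization argument for the "less noisy" order on channels [13].

## 8 Conclusion

The outputs of a fixed wide ReLU network are jointly Gaussian up to $n^{2/3}$ neurons and no further. This is one of a sequence of transitions, one for each cumulant order, all with the same limiting shape.

# S Technical supplement

We use the Gaussian Poincaré, concentration and hypercontractive inequalities, Wick's formula, and standard bounds on singular values of Gaussian matrices. Colons denote Wick ordering, and $\operatorname{He}_j(x)={:}x^{\otimes j}{:}$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

We also use the fourth moment theorem [14] in the following form. Let $\Theta_n$ be symmetric tensors of fixed order $k\ge2$ with $k!\|\Theta_n\|_F^2\to\lambda^2$. Suppose that for each $1\le j<k$, the contraction of $\Theta_n$ with itself along $j$ indices tends to zero in Frobenius norm. Then $\langle\Theta_n,\operatorname{He}_k(\xi)\rangle\Rightarrow\mathcal N(0,\lambda^2)$.

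## S.1 Flat tensors

A tensor of order at least two becomes a matrix when its indices are split into two nonempty groups. Let $\|T\|_\flat$ be the largest operator norm among these matrices. Then $\|T\|_F\le\sqrt n\,\|T\|_\flat$. Call $T$ *flat* if $\|T\|_\flat=O(1)$.

**Lemma S.1.** Consider a connected tensor network in which no tensor is contracted with itself and every tensor keeps a free index. Its $\flat$-norm is at most the product of the $\flat$-norms of its tensors.

*Proof.* Merge two adjacent tensors at a time, contracting all their shared indices. This reduces the claim to two tensors $T,T'$. Split their free indices into nonempty groups of inputs and outputs. After possibly swapping names, $T$ has an input and $T'$ has an output.

View $T$ as a map from its inputs to its other indices, and $T'$ as a map from its other indices to its outputs. The resulting matrix is $(I\otimes T')(T\otimes I)$. ∎

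For a random vector $V$, define its Appell polynomials by the formal identity
$$\sum_j\frac1{j!}\langle A_j^V(v),\eta^{\otimes j}\rangle=\frac{e^{\eta\cdot v}}{\mathbb Ee^{\eta\cdot V}}.$$
For $j\ge1$, the polynomial $A_j^V$ has mean zero at $V$. It equals $-\kappa_j[V]$ plus terms involving only $v$ and lower cumulants. Multiplying two generating functions gives
$$\mathbb E\big[A_i^V(V)\otimes A_j^V(V)\big]=\sum_\pi\bigotimes_{b\in\pi}\kappa_{|b|}[V],\tag{1}$$
where $\pi$ ranges over partitions of the $i+j$ indices in which every block meets both groups.

**Lemma S.2.** If $H$ is a Lipschitz vector, then $\mathbb E\langle\Theta,A_j^H(H)\rangle^2=O(\|\Theta\|_F^2)$ for each fixed $j$, and $\kappa_j[H]$ is flat for each fixed $j\ge2$.

*Proof.* For symmetric $\Theta$, we have $\partial_i\langle\Theta,A_j^H\rangle=j\langle\Theta_{i\,\cdot},A_{j-1}^H\rangle$. The first claim follows by induction from the Poincaré inequality.

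Hence the left side of (1) has bounded operator norm. The right side is $\kappa_{i+j}$ plus tensor products of lower cumulants, each split into two nonempty groups. The second claim follows by induction. ∎

**Lemma S.3.** Fix $k\ge2$. There is $\epsilon_0>0$, independent of $n$, with the following property. If $E_2,\dots,E_k$ are symmetric tensors of orders $2,\dots,k$ with $\|E_j\|_\flat<\epsilon_0$, then there are symmetric tensors $T_j$ such that
$$R=x+\sum_{j=2}^kT_j[\operatorname{He}_{j-1}(x)],\qquad x\sim\mathcal N(0,I_n),$$
has $\kappa_j[R]=\kappa_j[x]+E_j$ for $2\le j\le k$. The map $E\mapsto T$ is $C^1$, vanishes at zero, and has bounded derivative in $\flat$-norm. Every cumulant of $R$ of fixed order at least two is flat.

*Proof.* By Wick's formula, $\kappa_j[R]$ is a sum of boundedly many networks as in Lemma S.1, built from $I$ and the $T_i$. It is therefore a polynomial in $T$ whose multilinear coefficients are bounded in $\flat$-norm, independently of $n$. For $2\le j\le k$, its linear part is $j!\,T_j$. The inverse function theorem applies on a ball whose radius does not depend on $n$. ∎

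## S.2 The Gaussian channel

**Lemma S.4.** Let $V_s$, $s\in[0,1]$, be one of the following paths:

- (a) $(1-s)H'+sH$, for independent normalized Lipschitz vectors;
- (b) a constant multiple of $R$ from Lemma S.3, along a $C^1$ path $E(s)$ with flat derivative;
- (c) an independent sum of paths of types (a) and (b).

Then for fixed $k$, and for $\Psi$ with bounded derivatives,
$$\frac d{ds}\mathbb E\Psi(V_s)=\sum_{j=1}^k\frac1{j!}\Big\langle\frac d{ds}\kappa_j[V_s],\mathbb E\nabla^j\Psi(V_s)\Big\rangle+O\Big(\sqrt n\,\sup_v\|\nabla^{k+1}\Psi(v)\|_F\Big).$$

*Proof.* In cases (a) and (b), regard $V=V_s$ as a function of a standard Gaussian vector. Let $\mathsf N$ multiply the degree-$d$ Hermite component by $d$, and define
$$\tau_0=\partial_sV,\qquad\tau_{j+1}=\sum_i\partial_i\mathsf N^{-1}(\tau_j-\mathbb E\tau_j)\otimes\partial_iV.$$
Applying Gaussian integration by parts $k$ times gives
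$$\mathbb E\langle\tau_0,\nabla\Psi(V)\rangle=\sum_{j=1}^{k}\langle\mathbb E\tau_{j-1},\mathbb E\nabla^j\Psi(V)\rangle+\mathbb E\langle\tau_k,\nabla^{k+1}\Psi(V)\rangle.$$
Take $\Psi(v)=e^{i\eta\cdot v}$, divide by $\mathbb E\Psi(V)$, and compare Taylor coefficients at $\eta=0$. This identifies the symmetrization of $\mathbb E\tau_{j-1}$ as $\partial_s\kappa_j[V_s]/j!$.

It remains to show that $\mathbb E\|\tau_k\|_F^2=O(n)$. In case (a), $\mathbb E|\tau_0|^2=2n$, the Jacobian of $V$ has bounded operator norm, and $\nabla\mathsf N^{-1}$ is a contraction on mean-zero functions in $L^2$. In case (b), every Hermite coefficient of $\tau_k$ is flat, by the product formula and Lemma S.1.

In case (c), differentiate one summand at a time with the other held fixed, and use additivity of cumulants. ∎

**Proposition S.5.** Let $H,H'$ be as in Theorem 5.3. Put $k=K+1$ and $\Delta=\kappa_k[H]-\kappa_k[H']$. Suppose that $t=O(n^{-1/k})$ and $t^k\|\Delta\|_F^2/k!\to\lambda^2$. Let $P_1$ and $P_0$ be the laws of $\sqrt tH+\xi$ and $\sqrt tH'+\xi$. Then, under $P_0$,
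$$\log\frac{dP_1}{dP_0}\Rightarrow\mathcal N(-\lambda^2/2,\lambda^2).$$

*Proof.* **The path.** Take $H,H'$ independent and let $U_s=(1-s)H'+sH$. By Lemma S.2, for a large constant $M$ we may apply Lemma S.3 to
$$E_j(s)=M^{-j}\big((1-s)\kappa_j[H']+s\kappa_j[H]-\kappa_j[U_s]\big).$$
Let $R_s$ be the resulting vector, independent of $U_s$, and put $V_s=U_s+MR_s$. Its cumulants of order less than $k$ are constant in $s$, and $\partial_s\kappa_k[V_s]=\Delta$.

At the endpoints, $R_s$ is standard Gaussian. So, with $t'=t/(1-M^2t)$, the vectors $g_s=\sqrt{t'}V_s+\xi$ at $s=0,1$ have laws $P_0,P_1$, up to a common rescaling. Since $t'/t\to1$, we write $t$ for $t'$ from now on. Put $\lambda_n^2=t^k\|\Delta\|_F^2/k!$.

**The derivative.** For measurable $|\psi|\le1$, let $\Psi(v)=\mathbb E\psi(\sqrt tv+\xi)$. Then
$$\nabla^j\Psi(v)=t^{j/2}\,\mathbb E\big[\psi(\sqrt tv+\xi)\operatorname{He}_j(\xi)\big].$$
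By Bessel's inequality, its Frobenius norm is at most $\sqrt{j!}\,t^{j/2}$. Since $nt^{k+1}=O(t)$, Lemma S.4 gives, uniformly in $\psi$ and $s$,
$$\frac d{ds}\mathbb E\psi(g_s)=\mathbb E[\psi(g_s)N]+O(\sqrt t),\qquad N=\frac{t^{k/2}}{k!}\langle\Delta,\operatorname{He}_k(\xi)\rangle.\tag{2}$$
Each partial contraction of $t^{k/2}\Delta$ with itself has Frobenius norm at most $t^k\|\Delta\|_\flat\|\Delta\|_F=O(n^{-1/2})$. Hence $N\Rightarrow\mathcal N(0,\lambda^2)$.

**Reading $N$ from the observation.** Define
$$T(g)=\frac{t^{k/2}}{k!}\langle\Delta,A_k^{g_0}(g)\rangle.$$
We have $A_k^{g_0}=A_k^{g_s}+st^{k/2}\Delta$, and Appell generating functions multiply under independent sums. Therefore
$$T(g_s)=s\lambda_n^2+\frac{t^{k/2}}{k!}\sum_{j=0}^k\binom kjt^{j/2}\big\langle\Delta,A_j^{V_s}(V_s)\otimes\operatorname{He}_{k-j}(\xi)\big\rangle.$$
The term $j=0$ is $N$. The cumulants of $V_s$ are flat, so by (1) the $j$th term has $L^2$ norm $O(t^{(k+j)/2}\|\Delta\|_F)=O(t^{j/2})$. Thus
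$$T(g_s)=s\lambda_n^2+N+O_{L^2}(\sqrt t).\tag{3}$$

**Integration.** Fix $A$ and let $\psi_s=\psi\,\mathbf 1_{|T|\le A}\exp(-sT+s^2\lambda_n^2/2)$. By (2) and (3),
$$\frac d{ds}\mathbb E\psi_s(g_s)=O_A(\sqrt t).$$
Integrate over $s$ and take the supremum over $\psi$. This gives
$$\mathbb E_{P_0}\Big[\mathbf 1_{|T|\le A}\Big|\frac{dP_1}{dP_0}e^{-T+\lambda_n^2/2}-1\Big|\Big]\to0.$$
By (3), $T\Rightarrow\mathcal N(0,\lambda^2)$ under $P_0$. Letting $A\to\infty$ finishes the proof. ∎

## S.3 From projections to the channel

Fix $w\in(0,1)$ and let $S$ be a Bernoulli$(w)$ label. Draw $u$ from the law of $H/\sqrt n$ if $S=1$, and from that of $H'/\sqrt n$ if $S=0$. Measure the information in an observation $O$ by
$$\mathcal I(O)=\mathbb E\big[\mathbb E[S\mid O]^2\big]=\max_{0\le s(\cdot)\le1}\mathbb E\big[2s(O)S-s(O)^2\big].$$
This functional is monotone under adding observations, and is continuous in total variation. Write $\mathcal I_{\rm ch}(t)=\mathcal I(\sqrt{tn}\,u+\xi)$.

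**Proposition S.6.** Let $H,H'$ be any normalized Lipschitz vectors. Suppose that $n^c\le m\le n^{1-c}$ for a constant $c>0$, and put $t=m/n$ and $\sigma=n^{-B}$. For each fixed $\epsilon\in(0,1)$,
$$\mathcal I_{\rm ch}((1-\epsilon)t)-o(1)\le\mathcal I(G,Gu+\sigma\zeta)\le\mathcal I_{\rm ch}((1+\epsilon)t)+o(1).$$

*Proof.* Put $\delta=|u|^2+\sigma^2-1$ and $D=\lceil12/c\rceil$. For constants $a$ and $b$, consider two kinds of observation:

- a *row block* is $(G,y)$, where $G$ now has $b$ rows and $y=Gu+\sigma\zeta$;
- a *channel block* of strength $a$ is $(z,z_0)=\sqrt a\,(u,\delta/\sqrt2)+\mathcal N(0,I_{n+1})$.

In both cases, $Q$ denotes standard Gaussian measure on the observation space. Let $O$ consist of at most $m$ blocks, independent given $u$. All estimates below are uniform over this choice.

**Step 1: posterior samples are nearly orthogonal.** Let $(S,u)$ and $(S',u')$ be independent draws from the posterior $\pi$ given $O$. Each draw, paired with $O$, has the original joint law. Put
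$$\rho=u\cdot u',\qquad\omega=|\rho|+|\delta|+|\delta'|.$$
We claim that
$$\mathbb P(\omega>n^{-c/3})\text{ is negligible},\qquad\mathbb E\omega^p=O(n^{-cp/3})\quad(p\ge1).\tag{4}$$
Gaussian concentration handles $\delta$ and $\delta'$. It also bounds all moments of $|u|$, so only the tail of $\rho$ needs proof.

Let $\Lambda(O\mid u)$ be the likelihood relative to the product of the measures $Q$, and let $\bar\Lambda(O)$ be its prior average. Put $h=m\log^2n$. Then $\mathbb P(\bar\Lambda<e^{-h})\le e^{-h}$.

On $|u|\le2$, row $i$ contributes at most $\log(1/\sigma)+y_i^2/2$ to $\log\Lambda(O\mid u)$. Each channel block contributes a Gaussian variable with bounded mean and variance. So $\mathbb P(\Lambda(O\mid u)>e^h)$ is negligible, and the same holds for $u'$.

Outside these events, the conditional density of $u'$ relative to the prior is at most $e^{2h}$. For two independent prior draws and $\eta\le1$, concentration gives $\mathbb P(|\rho|>\eta)\le Ce^{-n\eta^2/C}$. For posterior draws, therefore,
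$$\mathbb P(|\rho|>\eta)\le Ce^{2h-n\eta^2/C}+\text{negligible}.$$
Taking $\eta=n^{-c/3}/3$ proves (4).

**Step 2: expanding one more block.** Given $u$, the $Q$-density of a block has a formal Hermite expansion $\sum_{j,l\ge0}\ell_{jl}^u$. For the two kinds of block,
$$\ell_{jl}^u=\frac{{:}(y\cdot Gu)^j(\delta|y|^2/2)^l{:}}{j!\,l!}\qquad\text{and}\qquad\ell_{jl}^u=\frac{{:}(\sqrt a\,z\cdot u)^j(\sqrt{a/2}\,\delta z_0)^l{:}}{j!\,l!}.$$
For a row block, this is the inverse Fourier transform in $y$ of
$$e^{i\eta\cdot Gu-\sigma^2|\eta|^2/2}=e^{-|\eta|^2/2}\sum_{j,l}\frac{i^j\,{:}(\eta\cdot Gu)^j{:}}{j!}\,\frac{(-\delta|\eta|^2/2)^l}{l!}.\tag{5}$$
Terms with different $(j,l)$ are orthogonal in $L^2(Q)$, and
$$\langle\ell_{jl}^u,\ell_{jl}^{u'}\rangle=w_{jl}\,\rho^j(\delta\delta')^l,\qquad w_{jl}^{\rm row}=\frac{(b/2)_l(b+2l)_j}{j!\,l!},\qquad w_{jl}^{(a)}=\frac{a^{j+l}}{2^lj!\,l!}.\tag{6}$$
Here $(x)_l$ is the rising factorial. The row formula follows from two identities in $L^2(Q)$: first, $\|{:}|y|^{2l}{:}\|^2=4^ll!(b/2)_l$; second, $\sum_i\|{:}y_ip{:}\|^2=(b+\deg p)\|{:}p{:}\|^2$ for homogeneous $p$.

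Put $\bar S=S-\mathbb E[S\mid O]$. Let $f$ and $\nu$ be the $Q$-densities of the new block under $\pi$ and under the signed measure $\bar S\pi$. Let $f_D,\nu_D$ be their truncations to $j+l\le D$. We claim that
$$\mathbb E\|f-f_D\|_{L^1(Q)}+\mathbb E\|\nu-\nu_D\|_{L^1(Q)}=o(1/n).\tag{7}$$
The contribution of $|u|>2$ is negligible, so we discard it while proving (7).

For a channel block, the remainders at $u$ and $u'$ have inner product
$$\sum_{d>D}\frac{a^d(\rho+\delta\delta'/2)^d}{d!}=O(\omega^{D+1}).$$
Averaging over the two posterior draws and using (4) gives (7).

For a row block, let $\mathcal R_u(G,\eta)$ be the remainder in (5). Orthogonality in $G$ gives
$$\big|\mathbb E_G\,\mathcal R_u\overline{\mathcal R_{u'}}\big|\le e^{-|\eta|^2}\sum_{d>D}\frac{(\omega|\eta|^2)^d}{d!}.$$
If $\omega\le1/2$, the integral over $\eta\in\mathbb R^b$ is $O(\omega^{D+1})$. For any $\omega$, the integral of the left side is $O(\sigma^{-b})$ by Cauchy–Schwarz.

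Multiply the two remainders in (7) by the Gaussian density of $y$. By (4) and Plancherel's theorem, the results have expected squared norm $O(n^{-4})$, using Gaussian measure in $G$ and Lebesgue measure in $y$. Their expected $L^1$ norms on $|y|\le\log n$ are thus $O(n^{-2}\log^{b/2}n)$. On $|y|>\log n$, both the exact laws and their truncations have negligible mass. This proves (7).

**Step 3: the information gained.** By orthogonality of martingale increments, adding the block increases $\mathcal I$ by $\mathbb E\int\nu^2/f\,dQ$. The function
$$F(\nu,f)=\max_{|s|\le1}(2s\nu-s^2f)$$
is globally Lipschitz, and equals $\nu^2/f$ when $|\nu|\le f$. By (7), the gain is $\mathbb E\int F(\nu_D,f_D)\,dQ+o(1/n)$.

The polynomials $\nu_D$ and $f_D-1$ have degree at most $2D$. By (6), their squared $L^2(Q)$ norms are $O(\mathbb E[\omega+\omega^{2D}\mid O])$. Hypercontractivity and (4) bound their $p$th moments by $O(n^{-cp/6})$ for every $p\ge2$. So both are at most $n^{-c/7}$ in absolute value, outside a set whose contribution is negligible. Consequently,
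$$\text{gain}=(1+o(1))\sum_{1\le j+l\le D}w_{jl}\,\mathbb E\big\|\mathbb E[\bar S\,\delta^lu^{\otimes j}\mid O]\big\|_F^2+o(1/n).\tag{8}$$
Every summand is nonnegative, and only its weight depends on the kind of block.

**Step 4: replacement.** By (6), $w_{jl}^{(b)}\le w_{jl}^{\rm row}\le w_{jl}^{(b+2D)}$ for $j+l\le D$. Choose $b\ge8D/\epsilon$ and put $a_\pm=(1\pm\epsilon/2)b$. For $j+l\ge1$, the row weights lie between those of strengths $a_-$ and $a_+$, with a fixed multiplicative margin on each side.

By (8), replacing a row block with a channel block of strength $a_+$ lowers $\mathcal I$ by at most $o(1/n)$. Replacing it with one of strength $a_-$ raises $\mathcal I$ by at most $o(1/n)$. Apply the first statement successively to $\lceil m/b\rceil$ row blocks, and the second to $\lfloor m/b\rfloor$ row blocks.

Independent channel blocks are equivalent to one block with the sum of their strengths, which here is $(1\pm\epsilon/2)m+O(1)$. Its last coordinate can be replaced by pure noise at total variation cost $O(\sqrt m\,\mathbb E|\delta|)=O(\sqrt t)$. Since $\mathcal I_{\rm ch}$ is nondecreasing, the proposition follows. ∎

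## S.4 Proof of Theorem 5.3

The bound on $\lambda_n$ follows from Lemma S.2. Suppose first that $m=\Theta(n^{K/(K+1)})$, and pass to a subsequence on which $\lambda_n\to\lambda$.

For two equivalent laws with likelihood ratio $\Lambda=dP_1/dP_0$,
$$\mathcal I=w-\mathbb E_{P_0}\frac{w(1-w)\Lambda}{w\Lambda+1-w}.$$
The integrand is bounded and continuous. Apply Proposition S.5 at $(1\pm\epsilon)t$, apply Proposition S.6, and let $\epsilon\to0$. For every $w$, the value of $\mathcal I$ for the projection converges to its value for the pair $\mathcal N(\lambda,1),\mathcal N(0,1)$.

These values determine total variation. For any pair of laws, let $\mu$ be the distribution of $r=dP_1/d(P_0+P_1)$ under $(P_0+P_1)/2$. Then
$$\operatorname{TV}=\int|2r-1|\,d\mu,\qquad\mathcal I=4w^2\int\frac{r^2\,d\mu}{1+(2w-1)(2r-1)}.$$
Expanding at $w=1/2$ determines all moments of $r^2\mu(dr)$, and hence determines the probability measure $\mu$ on $[0,1]$. By compactness, convergence of $\mathcal I$ for every $w$ implies weak convergence of $\mu$. So the total variation distance converges to $2\Phi(\lambda/2)-1$. Since $G$ has the same law under both labels, this distance is the expectation in the theorem.

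If $m=o(n^{K/(K+1)})$, use monotonicity to compare with $\lceil\alpha n^{K/(K+1)}\rceil$ rows, and let $\alpha\to0$. Every subsequence has a further subsequence covered by one of the two cases. ∎

## S.5 Proof of Proposition 3.1

We induct on $\ell$ and condition on the earlier weights. Passing to almost surely convergent subsequences, we may treat $X^{(\ell-1)}$ as a Lipschitz vector for which the four limits hold.

Let $h$ be its mean, $U=X^{(\ell-1)}-h$, and $P$ the projection onto $h^\perp$. We have $h=0$ if $\ell=1$, and $|h|^2=\Theta(n)$ otherwise. Splitting each row of $W^{(\ell)}$ along $h$ gives
$$Z_i=\mu_i(1+\beta)+g_i\cdot V,\qquad V=\sqrt{2/n}\,PU,\qquad\beta=h\cdot U/|h|^2,$$
with $\beta=0$ if $h=0$. The variables $\mu_i\sim\mathcal N(0,2|h|^2/n)$ and $g_i\sim\mathcal N(0,I_n)$ are all independent.

Write $\Gamma=\kappa_2[V]$ and $s^2=\operatorname{tr}\Gamma\to2v_{\ell-1}$. Applying $P$ changes a flat tensor by $O(1)$ in Frobenius norm. Lemma S.2 therefore gives
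$$n\|\Gamma\|_F^2\to4q_{\ell-1},\qquad n^2\|\kappa_3[V]\|_F^2\to8r_{\ell-1},\qquad\|\Gamma^2\|_F^2+\|\kappa_4[V]\|_F^2=O(n^{-3}).\tag{9}$$
Let $U',V'$ come from an independent input. By concentration, $\beta$, $|V|-s$ and the cosine of the angle between $V$ and $V'$ are all $O(n^{-1/2})$ in every $L^p$.

**Bookkeeping.** Say that $F(U,\mu,g)$ has *order* $d$ if its kernel $\mathbb E_{\mu,g}[F(U,\mu,g)F(U',\mu,g)]$ is $O(n^{-d})$ in every $L^p$. Centering over $U$ preserves the order.

Take two or three such functions on distinct rows. Their joint cumulant over $U$ is the expectation of their centered product. Its mean square over the rows is the expected product of the centered kernels, and is therefore $O(n^{-\sum d})$.

For $\psi\in\{f,f^2,f^3\}$, take Hermite coefficients at mean $\mu$ and variance $s^2$. Write $\psi(Z)=\widehat\psi_0+F_0+F_1+F_2+F_3$, where
$$F_0=\mathbb E_g\psi(Z)-\widehat\psi_0,\qquad F_1=\widehat\psi_1\,g\cdot V,\qquad F_2=\tfrac12\widehat\psi_2\big((g\cdot V)^2-|V|^2\big).$$
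Then $F_0,F_1,F_2,F_3$ have orders $1,\frac12,1,\frac32$ respectively.

To see this, expand in Hermite polynomials of $g\cdot V/|V|$. Degree $j$ enters the kernel with the $j$th power of the cosine. Since $\psi'$ is polynomially bounded, replacing $(\beta,|V|)$ by $(0,s)$ changes each coefficient by $O(n^{-1/2})$. Hence $F_0=O(n^{-1/2})$, and the coefficients of $F_3$ in degrees $0,1,2$ are $0,O(n^{-1/2}),O(n^{-1/2})$.

Write $X_i=\phi(Z_i)$, $c_i=\widehat\phi_1(\mu_i)$, $d_i=\widehat\phi_2(\mu_i)$ and $\Sigma_{ij}=g_i^\top\Gamma g_j$.

**One distinct index.** The error $\mathbb E_U\psi(Z_i)-\widehat\psi_0(\mu_i)$ has mean square $O(n^{-1/2})$. So the mean, variance and third cumulant of $X_i$ differ by $o(1)$, in probability, from $\widehat\phi_0$, $\widehat{f^2}_0$ and $\widehat{f^3}_0$ at $\mu_i$. These differences are bounded on $\|W^{(\ell)}\|\le3$, so their squares sum to $o(n)$ in probability.

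**Two distinct indices.** Only the pair $(F_1,F_1)$ has total order below $3/2$. Thus
$$\operatorname{Cov}(\psi(Z_i),X_j)=\widehat\psi_1(\mu_i)\,c_j\Sigma_{ij}+O_{L^2}(n^{-3/4}).$$
Taking $\psi=f$ gives the covariance. Taking $\psi=f^2$ gives $\kappa[X_i,X_i,X_j]$, up to the term $2\,\mathbb E_Uf(Z_i)\operatorname{Cov}(X_i,X_j)$. The covariance matrix has bounded operator norm, so the squares of these terms sum to $o(n)$ in probability.

**Three distinct indices.** Up to permutation, the triples with total order below $5/2$ are $(F_1,F_1,F_1)$, $(F_0,F_1,F_1)$ and $(F_2,F_1,F_1)$.

The second has mean square $O(n^{-3})$. Indeed, Lemma S.2 with $j=2$ gives
$$\|\operatorname{Cov}(F_0,VV^\top)\|_F^2=O(n^{-2})\operatorname{Var}F_0.$$
For the third, put $\Theta=g_ig_i^\top-I$ and use
$$\kappa[V^\top\Theta V,\ g_j\cdot V,\ g_k\cdot V]=\langle\kappa_4[V],\Theta\otimes g_j\otimes g_k\rangle+2\Sigma_{ij}\Sigma_{ik}-2g_j^\top\Gamma^2g_k.$$
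By (9), the first and last terms have mean square $O(n^{-3})$. Hence
$$\kappa[X_i,X_j,X_k]=c_ic_jc_k\langle\kappa_3[V],g_i\otimes g_j\otimes g_k\rangle+\sum_{\rm cyc}d_ic_jc_k\Sigma_{ij}\Sigma_{ik}+O_{L^2}(n^{-5/4}).$$
The four leading terms are orthogonal, because their parities in $g_i,g_j,g_k$ differ.

**Summation.** In each case the squared errors sum to $o(n)$ in probability. The sums of squares of the leading terms, divided by $n$, are U-statistics in the independent rows. Their kernels have bounded second moments by hypercontractivity, so their variances are $O(1/n)$.

Their means follow from (9), which gives
$$\mathbb E\Sigma_{ij}^2\sim4q_{\ell-1}/n,\qquad\mathbb E\Sigma_{ij}^2\Sigma_{ik}^2\sim16q_{\ell-1}^2/n^2.$$
Counting the three placements of a repeated index and the three cyclic terms yields the recursions for $q_\ell$ and $r_\ell$. The limits $a_\ell$ and $v_\ell$ follow from the one-index estimates. ∎

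## S.6 Proofs of Theorems 5.1 and 5.2

Condition on the hidden weights. Let $H$ be $X^{(L)}$, centered and normalized, and let $H'$ be the Gaussian with the same covariance. Up to a common invertible affine map, $P_{\theta,m}$ and $Q_{\theta,m}$ are the conditional laws of $GH/\sqrt n$ and $GH'/\sqrt n$.

We first show that for $m=o(n)$ and $B$ large, adding $\sigma\zeta$ changes each law by $o(1)$ in expected total variation. We use the following observation.

$(*)$ Suppose that $J$ is independent of $G$, with $\|J\|=O(1)$ and $\|J\|_F^2=\Omega(n)$. Then $J$ has $\Omega(n)$ singular values of size $\Omega(1)$. Consequently, all $m$ singular values of $GJ/\sqrt n$ are $\Omega(1)$ with probability tending to one.

**The Gaussian fit.** Apply $(*)$ to $J=\kappa_2[H]^{1/2}$. Adding the noise then costs $O(\sigma^2\sqrt m)$.

**ReLU.** Let $J_\ell$ be the Jacobian of $X^{(\ell)}$ at the input $x$. Then $J_\ell=D_\ell W^{(\ell)}J_{\ell-1}$, where $D_\ell$ selects the active neurons. Given $x$ and the earlier layers, $D_\ell$ has $(1/2+o(1))n$ ones with high probability. It is also independent of the restriction of $W^{(\ell)}$ to the orthogonal complement of $X^{(\ell-1)}$. The remaining rank-one part changes the Frobenius norm by $O(1)$. By induction, $\|J_L\|_F^2/n\to1$ in probability, so $(*)$ applies.

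Let $J(x)$ be the Jacobian of $x\mapsto GH/\sqrt n$. Call $x$ *good* if:

- $|x|\le2\sqrt n$;
- every hidden pre-activation has absolute value at least $n^{-2}$;
- the singular values of $J(x)$ exceed a suitable positive constant.

The input is good with probability tending to one, jointly over the weights and $x$.

Take $B=4$ and fix $|\zeta|\le\sqrt n$. On good inputs, the map $x\mapsto x+J(x)^+\sigma\zeta$ moves points by $O(n^{-7/2})$, so it preserves the activation pattern. It therefore shifts the output by exactly $\sigma\zeta$. It is a translation within each pattern, hence is injective and preserves volume. It changes the Gaussian density by a factor $1+O(n^{-3})$. The cost of the shift in total variation is thus at most $\mathbb P(x\text{ is not good})+o(1)$.

**Tanh.** With probability tending to one, $\|(W^{(\ell)})^{-1}\|\le n^2$ for every $\ell$, and every pre-activation has absolute value at most $\log n$. Every activation then lies at least $n^{-2}$ from $\pm1$.

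The map $x\mapsto X^{(L)}$ is injective. By the change of variables formula, the log-density of $X^{(L)}$ has gradient at most $n^C$ on a ball of radius $n^{-C}$ around the sample, where $C$ depends only on $L$. By $(*)$ with $J=I$, an output shift of $\sigma\zeta$ is produced by a shift of $H$ of length $O(\sigma\sqrt n)$. For $B>C+1$, its cost is $o(1)$.

**Conclusion for ReLU.** For $\alpha<\infty$, apply Theorem 5.3 with $K=2$. Proposition 3.1 gives
$$\lambda_n^2\to\frac{\alpha^3r_L}{6v_L^3}$$
in probability, and bounded convergence gives Theorem 5.1. The case $\alpha=\infty$ follows by monotonicity in $m$. ∎

**Conclusion for tanh.** Each layer has a symmetric law, so $H$ and $H'$ agree up to order $3$. The one-index argument of Section S.5 applies with $h=0$ and with $\psi$ a power of tanh. By induction, $\operatorname{tr}\kappa_2[X^{(\ell)}]/n$ has a positive limit, which justifies the normalization above. The same argument shows that the diagonal entries of $\kappa_4[X^{(L)}]$ converge in probability to the fourth cumulant of $\tanh Z$, for a nondegenerate centered Gaussian $Z$.

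This cumulant is negative. To see this, let $Y$ be the positive multiple of $\tanh Z$ with $\mathbb EY^2=\mathbb EZ^2$. As $|Z|$ grows, $Y^2-Z^2$ changes sign once, from positive to negative, at some $z_0$. Therefore
$$\mathbb EY^4-\mathbb EZ^4=\mathbb E\big[(Y^2-Z^2)(Y^2+Z^2-2z_0^2)\big]<0.$$
Together with Lemma S.2, this gives $\|\kappa_4[H]\|_F^2=\Theta(n)$ with probability tending to one. Theorem 5.3 with $K=3$ now has $\lambda_n^2=\Theta(m^4/n^3)$. Theorem 5.2 follows, again using monotonicity in $m$. ∎
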